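# PAC-Learning CCGs from Typed Examples Is as Hard as PAC-Learning Context-Free Grammars from Strings

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Classical Categorial Grammar (CCG) says two things about a word: which arguments it takes, and on which side it finds them. The first is the semantic type of the word, in Montague's sense. Dudau-Sofronie, Tellier and Tommasi (2001, 2003) proposed to give these types to the learner, so that only word order remains to be found. They isolated a class $\mathcal{G}_{Type}$ that generates the structure languages of all CCGs and is identifiable in the limit (Gold, 1967) from Typed Examples.

Their motive was efficiency. Rigid CCGs are learned quickly from Structural Examples (Buszkowski and Penn, 1990; Kanazawa, 1998), but a learner can hardly be expected to observe structures. From strings, finding a consistent rigid grammar is NP-hard (Costa Florêncio, 2002; see also Costa Florêncio and Fernau, 2012). Can types do the computational work of structures? To our knowledge this question has remained open. Delpeuch (2014) proved NP-completeness for analogous problems in pivotal and compact closed categories, and left the linguistic type systems unresolved. These hardness results also concern only learners that must output a grammar of a prescribed form.

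We answer the question for distribution-free PAC learning with unrestricted hypotheses, also called polynomial prediction. Our main result is that **$\mathcal{G}_{Type}$ is polynomially predictable from typed data if and only if all context-free grammars are polynomially predictable from plain strings.** This holds already for rigid grammars with the two types $S$ and $(S,(S,S))$, where the only unknown is whether each binary connective stands between its arguments or after them. Hence $\mathcal{G}_{Type}$ is not polynomially predictable if factoring Blum integers is hard.

Three further results delimit this obstacle. Deciding whether a sample of positive Typed Examples has a grammar in $\mathcal{G}_{Type}$ is NP-complete, with the same two types. Among sets of first-order types over the single basic type $S$ that contain $S$, learning is easy if no type has two or more arguments, and is equivalent to the context-free problem otherwise. Finally, for every fixed finite set of types, a learner that knows the typed vocabulary succeeds in polynomial time with membership and equivalence queries.

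The closest construction we know is that of Vishnikin and Okhotin (2025). They showed that the choice between reductions in a rigid CCG can simulate lexical ambiguity, and obtained a rigid version of the hardest language of Greibach (1973). We also use the choice between reductions as a source of nondeterminism. Their construction has higher-order categories and many basic categories, and builds the encoding from the grammar being simulated. In a learning problem that grammar is unknown, so it must be stored in the directions of the slashes and leave no trace in the words or their types.

Section 2 gives the definitions and a convenient form of reduction. Section 3 proves the simulation theorem. Section 4 draws its consequences for learning, and Section 5 concludes.

## 2 A Subclass of $\mathcal{G}_{Type}$ with Two Types

### 2.1 Categories and Types

We use the notation of Dudau-Sofronie et al. (2003). Categories are built from basic categories, among them the axiom $S$, with the binary symbols $/$ and $\backslash$. The reduction rules are
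$$/(A,B)\;\;A\to B \qquad\text{and}\qquad A\;\;\backslash(A,B)\to B.$$
A CCG $G$ is a finite set of assignments $\langle v,A\rangle$ of categories to words. It is *rigid* if no word has two categories. A string is a *sentence*, that is, a member of $L(G)$, if some choice of categories for its words reduces to $S$. The class of all CCGs is $\mathcal{G}$.

The *type* $h(A)$ of a category is obtained by forgetting directions: $h$ fixes basic categories, and $h(/(A,B))=h(\backslash(A,B))=(h(A),h(B))$. The typed language $TL(G)$ consists of the sequences $\langle v_1,h(A_1)\rangle\cdots\langle v_m,h(A_m)\rangle$ such that every $\langle v_j,A_j\rangle$ is in $G$ and $A_1\cdots A_m$ reduces to $S$. Its members are the *Typed Examples* of $G$.

A grammar belongs to $\mathcal{G}_{Type}$ if no word has two categories of the same type. For a set $T$ of types, $\mathcal{G}_{Type}(T)$ is the subclass whose assigned categories all have their type in $T$. The first-order types over $S$ are $\tau_0=S$ and $\tau_{r+1}=(S,\tau_r)$. We put $T_2=\{S,\tau_2\}$.

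### 2.2 The Grammars $G_E$

A word of type $\tau_2$ is *prefix*, *infix* or *postfix* according as it takes zero, one or two arguments on its left. The two infix categories generate the same strings.

**Definition 1.** *Let $\Sigma_n=\{a,f,g,z_1,\dots,z_n\}$ and $E\subseteq\{1,\dots,n\}$. The rigid grammar $G_E$ gives $a$ the category $S$ and gives every other word a category of type $\tau_2$. The word $f$ is prefix and $g$ is postfix. The word $z_i$ is infix if $i\in E$, and postfix otherwise.*

Thus $G_E\in\mathcal{G}_{Type}(T_2)$, and its sentences are generated by
$$S\to a\;\mid\; fSS\;\mid\; SSg\;\mid\; Sz_iS\ \ (i\in E)\;\mid\; SSz_i\ \ (i\notin E).$$
The type of each word is independent of $E$. We therefore identify a string over $\Sigma_n$ with its typed version, and $L(G_E)$ with $TL(G_E)$.

### 2.3 Contractions

Consider a rigid grammar whose types are among the $\tau_r$. If a word $v$ takes $p$ arguments on its left and $q$ on its right, its *image* is
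$$[v]=\mathsf R^p\,x\,\mathsf L^q .$$
Images extend to strings by concatenation. Thus $[a]=x$, and prefix, infix and postfix words have the images $x\mathsf{LL}$, $\mathsf Rx\mathsf L$ and $\mathsf{RR}x$. We reduce images by the contractions
$$\mathsf Lx\to\epsilon,\qquad x\mathsf R\to\epsilon .$$
This is the pregroup translation of Lambek (1999).

In a reduction, join the two letters erased at each step by an *arc*. Every arc has the form $\mathsf L\cdots x$ or $x\cdots\mathsf R$, arcs do not cross, and no surviving letter lies under an arc. Conversely, every such system of arcs gives a reduction, by erasing innermost arcs first. In particular, a string that reduces to $x$ has no factor $\mathsf{LR}$.

The next lemma is a case of the known agreement between categorial and pregroup grammars at first order (Buszkowski, 2001). We include a proof.

**Lemma 1.** *For $m\ge0$, a string $w$ is a concatenation of $m$ sentences if and only if $[w]\to^*x^m$.*

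*Proof.* A sentence consists of a word with image $\mathsf R^px\mathsf L^q$, preceded by $p$ sentences and followed by $q$ sentences. This gives the forward implication by induction. We prove the converse by induction on $|w|$.

Let $m=0$ and suppose that $w$ is nonempty. An image cannot begin with $\mathsf L$, and a string reducing to $\epsilon$ cannot begin with $\mathsf R$. So $[w]$ begins with $x$, and symmetrically it ends with $x$. Its first outermost arc is then $x\cdots\mathsf R$ and its last is $\mathsf L\cdots x$. Hence two consecutive outermost arcs meet in a factor $\mathsf{RL}$. No image has this factor, so $w$ is empty.

Let $m=1$. Write $w=w'vw''$, where $[v]=\mathsf R^px\mathsf L^q$ contains the survivor. Removing the arcs attached to $[v]$ shows that $[w']\to^*x^p$ and $[w'']\to^*x^q$. By induction $w'$ and $w''$ consist of $p$ and $q$ sentences, so $w$ is a sentence.

Let $m\ge2$. List the first survivor, the outermost arcs between the first two survivors, and the second survivor. After the first item, take the earliest item that begins with $x$. The preceding item ends with $x$. A factor $xx$ always straddles a boundary between words. Cutting $w$ there gives two shorter strings whose images reduce to $x$ and $x^{m-1}$, and induction applies. □

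## 3 Context-Free Grammars inside $\mathcal{G}_{Type}$

### 3.1 The Main Result

Context-free languages are taken over $\{0,1\}$ and without the empty string. With nonterminals $X_1,\dots,X_s$ there are $n=s^3+2s$ possible rules in Chomsky normal form. Number them from $1$ to $n$. For $E\subseteq\{1,\dots,n\}$, let $H_E$ be the context-free grammar with axiom $X_1$ and the rules whose numbers are in $E$.

**Theorem 1.** *Given $s$ and a nonempty binary string $u$, one can compute, in time polynomial in $s$ and $|u|$, a string $\Theta_s(u)$ over $\Sigma_n$ such that, for every $E\subseteq\{1,\dots,n\}$,*
$$u\in L(H_E)\iff\Theta_s(u)\in TL(G_E).$$

The essential point is that $\Theta_s(u)$ does not depend on $E$. It acts as a program that reads the unknown word order. The following example shows how a string can compute a disjunction.

*Example 1.* Let $K_i=ffaa\;aaggz_ia\;ffaa\;aaggga$. If $z_1$ is infix, then $faaffa\,K_1\,a$ has the parse
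$$f\;\Big(\big(a\,(a\,(f\,(f\,a\,(f\,(faa)\,a))\,a)\,g)\,g\big)\;z_1\;a\Big)\;\Big(f\,\big(f\,(a\,(a\,(aag)\,g)\,g)\,a\big)\,a\Big).$$
Lemmas 3 and 4 will show that $faaffa\,K_1K_2K_3\,a$ is a sentence of $G_E$ exactly when at least one of $z_1,z_2,z_3$ is infix.

### 3.2 The Construction

**Definition 2.** *A* program *$\Pi$ has the atoms $2,3,\dots,N$, the least of which is its* goal, *and a nonempty list of clauses*
$$b\leftarrow c_1,\dots,c_m\qquad(m\ge0,\quad b<c_1<\dots<c_m),$$
*each with a label in $\{1,\dots,n\}$. Given $E$, a clause is* enabled *if its label is in $E$. An* $E$-proof *of $b$ is a tree whose root is an enabled clause $b\leftarrow c_1,\dots,c_m$ and whose immediate subtrees are $E$-proofs of $c_1,\dots,c_m$.*

For $p,q\ge1$ and an atom $b$, define three kinds of strings, called *waves*:
$$U(p,q)=a^{p-1}f^{\,p+q-1}a^{q},\qquad W(p,q)=a^{p}g^{\,p+q-1}a^{q-1},\qquad W_i(b)=a^{b}g^{\,2b-2}z_i\,a^{b-1}.$$
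For an atom $c$, and for a clause $\gamma=(b\leftarrow c_1,\dots,c_m)$ with label $i$, put
$$D_c=U(1,c-1)\,U(c,1),$$
$$K_\gamma=U(1,N)\;W_i(b)\;D_{c_1}\cdots D_{c_m}\;U(1,N)\;W(N,N).$$
If the clauses of $\Pi$ are $\gamma_1,\dots,\gamma_d$ and $t\ge1$, put
$$w(\Pi,t)=D_2\,(K_{\gamma_1}\cdots K_{\gamma_d})^t\,a .$$
Example 1 is the case $N=2$, $t=1$.

We read an image as a walk starting at height $0$. The letter $x$ is a step up, and $\mathsf L$ and $\mathsf R$ are steps down. Four kinds of closed walk will be used:
$$P_k=x^k\mathsf L^k,\qquad M_k=x^k\mathsf R^k,\qquad V_k=\mathsf L^kx^k,\qquad Q_k=\mathsf R^kx^k .$$
For $j\le k$, direct contraction gives
$$M_k\to^*\epsilon,\qquad V_k\to^*\epsilon,\qquad P_jM_k\to^*M_k,\qquad V_kQ_j\to^*V_k,\qquad P_1x\to x. \tag{1}$$
So a $P$ can be absorbed by an $M$ on its right, and a $Q$ by a $V$ on its left.

**Lemma 2.** *The image of every wave begins with $x$ and ends at height $0$. Moreover:*

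1. *$[U(p,q)]$ reduces to $P_pV_q$, begins with $x^p$, contains no $\mathsf R$, and stays between the heights $-q$ and $p$.*
2. *$[W(p,q)]$ reduces to $M_pQ_q$ and stays between the heights $-q$ and $p$. It reaches $-q$. Before its first arrival there it contains no $\mathsf L$, and afterwards it never rises above $0$.*
3. *$[W_i(b)]$ has all the properties in item 2, with $(p,q)=(b,b-1)$ if $i\in E$, and with $(p,q)=(b,b)$ if $i\notin E$.*

*Proof.* For $j\ge2$ we have $(x\mathsf{LL})^{j-1}\to^*x\mathsf L^j$ and $(\mathsf{RR}x)^{j-1}\to^*\mathsf R^jx$. This gives the reductions in items 1 and 2.

Within a wave, each $f$ or $g$ starts one unit lower than the preceding one. In $U(p,q)$ the first $f$ rises to $p$ and the last ends at $-q$. In $W(p,q)$ the first $g$ starts at $p$ and only the last descends to $-q$. In both cases the walk then climbs straight to $0$. This proves the assertions about heights.

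If $i\notin E$, then $[W_i(b)]=[W(b,b)]$. If $i\in E$, then $[W_i(b)]$ is obtained from $[W(b,b-1)]$ by inserting $\mathsf Rx\mathsf Lx$ after the $x$ of the last $g$. The inserted factor stays between the heights $1-b$ and $2-b$, and $x\mathsf Rx\mathsf Lx\to^*x$. □

### 3.3 From Proofs to Parses

**Lemma 3.** *If the goal of $\Pi$ has an $E$-proof with at most $t$ nodes, then $w(\Pi,t)\in L(G_E)$.*

*Proof.* Put $\bar D_c=P_1V_{c-1}P_c$. By Lemma 2 and (1), $[D_c]\to^*\bar D_c$, and for a clause $\gamma=(b\leftarrow c_1,\dots,c_m)$,
$$[K_\gamma]\to^*P_1V_N\;M_bQ_{b'}\;\bar D_{c_1}\cdots\bar D_{c_m}\;P_1V_N\;M_NQ_N . \tag{2}$$
Here $b'=b-1$ if $\gamma$ is enabled, and $b'=b$ otherwise.

Every clause can be *skipped*:
$$[K_\gamma]\,x\to^*x. \tag{3}$$
To see this, erase every $V$ in (2) except the first, including those inside the $\bar D_{c_j}$. Let $M_N$ absorb all the $P$'s that follow $Q_{b'}$, and erase $M_N$ and $M_b$. This leaves $P_1V_NQ_{b'}Q_Nx$, which reduces to $x$.

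An enabled clause can also be *used*:
$$\bar D_b\,[K_\gamma]\,x\to^*\bar D_{c_1}\cdots\bar D_{c_m}\,x. \tag{4}$$
This time erase the first $V_N$ in (2), and reduce the final $V_NM_NQ_N$ to $\epsilon$. This leaves
$$P_1\,\big(V_{b-1}P_bP_1M_bQ_{b-1}\big)\,\bar D_{c_1}\cdots\bar D_{c_m}\,P_1\,x.$$
The factor in parentheses reduces to $\epsilon$ by (1). The two displayed factors $P_1$ outside it are then followed by $x$, so they disappear too.

Now read $w(\Pi,t)$ from left to right, keeping a list of subtrees of the given proof. Initially the list contains the whole proof. In each of the $t$ rounds $K_{\gamma_1}\cdots K_{\gamma_d}$, use the clause at the root of the last tree in the list, replace that tree by its immediate subtrees, and skip the other clauses. If the list is empty, skip all the clauses.

In the image, the initial $[D_2]$ and every $[K_\gamma]$ are followed by $x$. So (3) and (4) apply at each step. They reduce the part already read to $\bar D_{b_1}\cdots\bar D_{b_j}$, where $b_1,\dots,b_j$ are the atoms proved by the trees in the list. After $t$ rounds the list is empty and only the final $x$ remains. Lemma 1 concludes. □

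### 3.4 From Parses to Proofs

For the converse we must control all reductions, including those that do not respect the division into waves. We do so by looking at two levels of the walk at a time.

**Lemma 4.** *If $w(\Pi,t)\in L(G_E)$, then the goal of $\Pi$ has an $E$-proof.*

*Proof.* By Lemma 1, we can fix the arcs of a reduction $[w(\Pi,t)]\to^*x$. The *level* of a letter is the unit interval of heights that it traverses. A factor reducing to $\epsilon$ has total height $0$. Hence the two ends of an arc have the same level, and the survivor has level $[0,1]$.

For an atom $k$, we use the following terms.

- A *$k$-letter* is a letter of level $[k-1,k]$, called *upper*, or of level $[-k,-k+1]$, called *lower*. As $k\ge2$, the survivor is not a $k$-letter.
- A *cut* is a position between two letters, or at the start of the string. It is *$k$-free* if no arc of $k$-letters passes over it.
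- A cut *calls* $k$ if the first $k$-letter after it is upper.
- A *$k$-break* consists of an upper $\mathsf R$ and a later lower $\mathsf L$, with no $k$-letter between them.

*Step 1. A $k$-free cut is $k'$-free for every atom $k'>k$.*

In the prefix before the cut, erase all the arcs that this prefix contains. The remaining letters are the left ends of the arcs passing over the cut, and possibly the survivor. They form a walk from height $0$ and keep their levels. This walk contains no $k$-letter, so it cannot reach the level of a $k'$-letter.

*Step 2. If a $k$-free cut calls $k$, then there is a $k$-break such that all cuts between its two letters are $k$-free.*

The $k$-letters after the given cut are joined among themselves. The first is upper. The last is lower, because the image ends with a climb from $-N$ to $1$. Consider the arcs on these letters that are outermost among such arcs. The first is upper and the last is lower. So some upper one is directly followed by a lower one, with no $k$-letter between them.

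The right end of this upper arc is a downward step, since otherwise the next $k$-letter would be upper. A downward right end is an $\mathsf R$. The left end of the lower arc is approached from above, so it too is a downward step, and it is therefore an $\mathsf L$. These two letters form a $k$-break. No arc of $k$-letters passes over a cut between them, because the two arcs are outermost and the given cut is $k$-free.

*Step 3. The $\mathsf R$ of a $k$-break lies in a wave $W_i(k)$ with $i\in E$, and its $\mathsf L$ lies after that wave.*

The $\mathsf R$ lies in a wave covered by item 2 or 3 of Lemma 2. Let $(p,q)$ be the parameters given there. As the letter is upper, $k\le p$, and the letter precedes the first arrival of the wave at $-q$.

Suppose $k\le q$. Then the next $k$-letter occurs no later than that arrival, so it is not an $\mathsf L$, a contradiction. Hence $q<k\le p$. This excludes $W(N,N)$ and every $W_i(b)$ with $i\notin E$. The wave is therefore $W_i(b)$ with $i\in E$ and $b=k$. It does not descend below $1-k$, so it contains no lower $k$-letter.

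*Step 4. If some $k$-free cut calls $k$, then $k$ has an $E$-proof.*

We use downward induction on $k$. By Steps 2 and 3, there is an occurrence of a block $K_\gamma$, with $\gamma=(k\leftarrow c_1,\dots,c_m)$ enabled, in which the cut just after $W_i(k)$ is $k$-free. By Step 1, this cut is $c_j$-free for each $j$.

It also calls each $c_j$. Indeed, it is followed by
$$D_{c_1}\cdots D_{c_{j-1}}\,U(1,c_j-1)\,U(c_j,1).$$
All these waves except the last stay strictly between the heights $-c_j$ and $c_j$, so they contain no $c_j$-letter. The image of the last begins with $x^{c_j}$. By induction every $c_j$ has an $E$-proof, and $\gamma$ then gives one for $k$. When $m=0$, which is forced for $k=N$, no induction hypothesis is needed.

Finally, the cut at the start of the string is $2$-free. It is followed by $D_2$, so it calls $2$. Step 4 gives an $E$-proof of the goal. □

*Proof of Theorem 1.* Let $u=u_1\cdots u_\ell$. We write the usual Cocke–Younger–Kasami recognition procedure as a program $\Pi$.

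Its atoms are the triples $(X,i,j)$, where $X$ is a nonterminal and $0\le i<j\le\ell$. Number them from $2$ in order of nonincreasing $j-i$, starting with $(X_1,0,\ell)$. For every possible rule $X\to YZ$ and all $i<k<j$, include the clause with head $(X,i,j)$ and body $(Y,i,k),(Z,k,j)$, listing the body in increasing order. For every position $j$ and every possible rule $X\to u_j$, include the clause with head $(X,j-1,j)$ and empty body. Label each clause with the number of its rule.

The atoms in a body are distinct and have larger numbers than the head, so $\Pi$ is a program. It does not depend on $E$. The $E$-proofs of its goal correspond to the parse trees of $u$ in $H_E$, and each has exactly $2\ell-1$ nodes. By Lemmas 3 and 4, the string
$$\Theta_s(u)=w(\Pi,2\ell-1)$$
has the required property. There are $O(s^3\ell^3)$ clauses and each block has length $O(s\ell^2)$. So $\Theta_s(u)$ has length $O(s^4\ell^6)$ and is computable in polynomial time. □

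## 4 The Complexity of Learning $\mathcal{G}_{Type}$

### 4.1 Polynomial Prediction

We use the model and the method of reduction of Pitt and Warmuth (1990). A predictor is given a bound $s$ on the size of the target grammar, a bound $\ell$ on the size of examples, and $\delta>0$. It draws sequences independently from an arbitrary unknown distribution, each labelled according to membership in the target language. It must then guess the label of one more sequence drawn from that distribution.

A class is *polynomially predictable* if some randomized predictor errs with probability at most $\delta$ and runs in time polynomial in $s$, $\ell$ and $1/\delta$. We say *from typed data* when the target language is $TL(G)$. Such a learner receives negative as well as positive examples, and need not produce any grammar.

**Theorem 2.** *The following statements are equivalent.*

1. *$\mathcal{G}$ is polynomially predictable from typed data.*
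2. *$\mathcal{G}_{Type}$ is polynomially predictable from typed data.*
3. *$\mathcal{G}_{Type}(T_2)$ is polynomially predictable from typed data.*
4. *The class of the grammars $G_E$ is polynomially predictable from typed data.*
5. *The class of all context-free grammars is polynomially predictable from strings.*

*Proof.* The implications from 1 to 2, 2 to 3 and 3 to 4 follow from the inclusions between the classes.

Assume 4. A context-free grammar of size at most $s$ has a Chomsky normal form with at most $s'$ nonterminals, where $s'$ is a fixed polynomial in $s$. It is thus equivalent to some $H_E$ on $X_1,\dots,X_{s'}$. Replace each example $u$ by $\Theta_{s'}(u)$, keeping its label, and transform the test string in the same way. By Theorem 1, we obtain independent, identically distributed examples that are correctly labelled for $G_E$. Their sizes and the size of $G_E$ are polynomial in $s$ and $\ell$. The predictor for $G_E$ therefore gives 5.

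Assume 5. For any CCG $G$, the binary codes of the members of $TL(G)$ form a context-free language with a grammar of size polynomial in that of $G$. Its nonterminals are the subterms of the categories of $G$. Its rules are the reduction rules on these subterms, read backwards, and for each $\langle v,A\rangle\in G$ a rule rewriting $A$ to a self-delimiting code of $\langle v,h(A)\rangle$. This gives 1. □

**Corollary 1.** *If $\mathcal{G}_{Type}(T_2)$ is polynomially predictable from typed data, then there are probabilistic polynomial-time algorithms for factoring Blum integers and for inverting RSA. Without any assumption, $\mathcal{G}_{Type}(T_2)$ cannot be learned from typed data, for all distributions, by polynomially many statistical queries of inverse-polynomial tolerance.*

*Proof.* Kearns and Valiant (1994) obtain such algorithms from any polynomial predictor for acyclic deterministic finite automata. These automata have context-free grammars of polynomial size, so Theorem 2 applies.

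A statistical query asks for an estimate of the expectation of a bounded function of a labelled example. Kearns (1998) proves that parity functions cannot be learned under the uniform distribution by polynomially many such queries of inverse-polynomial tolerance. A parity function on $\ell$ bits has a grammar $H_E$ with $s=O(\ell)$ nonterminals, and a statistical query about $\Theta_s(u)$ is a statistical query about $u$. So the lower bound transfers. □

### 4.2 Positive Examples

In the setting of Dudau-Sofronie et al., the learner reads positive examples only. Call such a learner *safe* if none of its hypotheses accepts a sequence outside the target. Call it *efficient* if it meets two conditions:

- its hypotheses, of whatever form, can be computed and evaluated in polynomial time;
- on every finite sequence of examples, the number of examples rejected on arrival is polynomial in the sizes of the target and of the longest example.

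**Corollary 2.** *If Blum integers cannot be factored in probabilistic polynomial time, then $\mathcal{G}_{Type}(T_2)$ has no safe and efficient learner from Typed Examples.*

*Proof.* Suppose it has one, and let $\mu$ be its bound on rejected examples. Run it on $m=\lceil\mu/\delta\rceil$ random labelled sequences. Guess each label with the current hypothesis, and pass only the positive sequences to the learner. By safety, at most $\mu$ guesses are wrong. The guess at a uniformly chosen time is therefore wrong with probability at most $\delta$. Placing the test sequence at that time gives a polynomial predictor, contrary to Corollary 1. □

From Structural Examples, the grammars $G_E$ do have a safe and efficient learner, since each structure displays the directions of all the words in it. Under the assumption of Corollary 2, types are therefore computationally weaker than structures.

We next consider learners that search for a grammar compatible with the sample.

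**Theorem 3.** *Deciding whether a finite set of typed sequences is contained in $TL(G)$ for some $G\in\mathcal{G}_{Type}$ is NP-complete. It remains so when only the types $S$ and $(S,(S,S))$ occur and every word has a single type.*

*Proof.* The problem is in NP: guess the directions for each typed word of the sample, and parse.

For hardness, we reduce from satisfiability of formulas in which each clause has only positive or only negative literals. This problem is NP-complete (Gold, 1978). Let the variables be $\xi_1,\dots,\xi_n$. We use the word $a$ of type $S$ and the words $f,g,z_i,y_i$ of type $\tau_2$.

For a nonempty $I\subseteq\{1,\dots,n\}$, let $\Pi_I$ have the single atom $2$ and, for each $i\in I$, a clause with empty body and label $i$. Put $w_I=w(\Pi_I,1)$. By Lemmas 3 and 4, $w_I\in L(G_E)$ exactly when $I$ meets $E$.

Let $\tilde w_I$ be obtained by reversing $w_I$, exchanging $f$ and $g$, and replacing each $z_i$ by $y_i$. Suppose that $f$ is prefix, $g$ is postfix, and each $y_i$ is infix or prefix. By symmetry, $\tilde w_I$ is then a sentence exactly when some $y_i$ with $i\in I$ is infix.

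The sample consists of:

- the strings $faa$ and $aag$;
- the string $f\,aa\,z_i\,y_i\,aa$ for each $i$;
- the string $w_I$ for each clause $\bigvee_{i\in I}\xi_i$;
- the string $\tilde w_I$ for each clause $\bigvee_{i\in I}\neg\xi_i$.

Suppose the formula has a satisfying assignment. Make $f$ prefix and $g$ postfix. If $\xi_i$ is true, make $z_i$ infix and $y_i$ prefix, which gives the parse $f\,a\,(a\,z_i\,(y_iaa))$. If $\xi_i$ is false, make $z_i$ postfix and $y_i$ infix, which gives the parse $f\,((aaz_i)\,y_i\,a)\,a$. All the strings of the sample are then sentences.

Conversely, suppose that a grammar of $\mathcal{G}_{Type}$ generates the sample. Each word has exactly one category of its given type. The first two strings force $f$ to be prefix and $g$ to be postfix.

In a concatenation of two sentences, the occurrences of $a$ outnumber the other words by two. No prefix of $y_iaa$ and no suffix of $faaz_i$ has this property. So $z_i$ is not prefix and $y_i$ is not postfix. Nor are both infix, since $[z_iy_i]$ would then contain $\mathsf{LR}$.

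Let $\xi_i$ be true exactly when $z_i$ is infix. Each $w_I$ in the sample contains an infix $z_i$, so its clause is satisfied. Each $\tilde w_I$ contains an infix $y_i$, for which $\xi_i$ is false, so its clause is satisfied too. □

Dudau-Sofronie et al. (2003) expected the cost of their strategy to depend on the inclusion problem for typed languages. Theorem 3 locates an earlier obstacle. Unless P = NP, no polynomial-time algorithm can always find even one compatible grammar of $\mathcal{G}_{Type}$ when one exists.

### 4.3 Other Sets of Types

For first-order types over one basic type, there are only two possibilities.

**Theorem 4.** *Let $T$ be a set of types $\tau_r$ that contains $S$.*

1. *If $T\subseteq\{\tau_0,\tau_1\}$, then $\mathcal{G}_{Type}(T)$ has a safe and efficient learner from Typed Examples.*
2. *Otherwise, $\mathcal{G}_{Type}(T)$ is polynomially predictable from typed data if and only if context-free grammars are polynomially predictable from strings.*

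*Proof.* In case 1, every example contains exactly one word of type $S$. The words before it have category $/(S,S)$ and those after it have category $\backslash(S,S)$. The learner collects these assignments. They all belong to the target, and each rejected example supplies a new one.

In case 2, one direction follows from Theorem 2. For the other, choose $\tau_r\in T$ with $r\ge2$. Give $f$, $g$ and $z_i$ the type $\tau_r$, with images
$$[f]=x\mathsf L^r,\qquad[g]=\mathsf R^rx,\qquad [z_i]=\begin{cases}\mathsf R^{r-1}x\mathsf L&\text{if } i\in E,\\ \mathsf R^rx&\text{otherwise.}\end{cases}$$
Number the atoms from $r$, so that the goal is $r$ and $w(\Pi,t)$ begins with $D_r$. All the waves needed then have $p+q\ge r$. Put
$$U(p,q)=a^{p-1}(fa^{r-2})^{p+q-r}f\,a^q,\qquad W(p,q)=a^p\,g\,(a^{r-2}g)^{p+q-r}a^{q-1},$$
and obtain $W_i(b)$ by inserting $a^{r-2}z_ia$ after the last $g$ of $W(b,b-1)$.

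We check Lemma 2. We have $[fa^{r-2}]\to^*x\mathsf{LL}$ and $[a^{r-2}g]\to^*\mathsf{RR}x$, which gives the reductions in items 1 and 2. Each $f$ or $g$ again starts one unit below the preceding one, the first touches height $p$, and only the last reaches $-q$. This gives the assertions about heights.

For $i\notin E$ we still have $[W_i(b)]=[W(b,b)]$. For $i\in E$, the inserted factor has image $x^{r-2}\mathsf R^{r-1}x\mathsf Lx$. It stays between the heights $1-b$ and $r-b\le0$, and together with the preceding $x$ it reduces to $x$.

Lemmas 3 and 4 use the waves only through Lemma 2. So Theorem 1 holds for these grammars, and the reduction in Theorem 2 applies. □

The difficulty does not depend on having words that are whole sentences. Replace $S$ by Montague's type $e$ in $G_E$, and end each string with one word of category $\backslash(e,S)$. Theorem 1 then holds for a vocabulary consisting of a name, connectives between noun phrases, and an intransitive verb.

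Theorem 1 also holds if $G_E$ is read as a Lambek grammar. Lambek derivability implies $[w]\le x$ in the free pregroup, and such an inequality can be obtained by contractions alone (Lambek, 1999). By Lemma 1, the language of $G_E$ is unchanged.

### 4.4 Learning with Queries

The preceding lower bounds concern learners that cannot choose their examples. In the model of Angluin (1987), the learner may ask whether a sequence belongs to the target. It may also submit a grammar in an equivalence query, and receives a counterexample if the typed languages differ.

Membership queries do not make context-free grammars polynomially predictable if factoring Blum integers is hard (Angluin and Kharitonov, 1995). For a fixed set of types the situation is different. The following argument adapts the refinement of alphabets used for automata by Howar, Steffen and Merten (2011).

**Proposition 1.** *Let $T$ be a fixed finite set of types of any order, and let $c$ be the number of categories whose type is in $T$. Given the $n$ typed words of a target $G\in\mathcal{G}_{Type}(T)$, one can identify $TL(G)$ in time polynomial in $n$ and $\ell$, where $\ell$ is the length of the longest counterexample. The learner asks at most $c^{c+1}$ equivalence queries, all in $\mathcal{G}_{Type}(T)$, and at most $cn+c^{c+1}(\ell+1)$ membership queries.*

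*Proof.* Maintain a partition of the typed words, initially by type, with a representative in each block. Write $\pi(v)$ for the representative of $v$. For the current partition, try in turn each way of assigning to every block a category of its type.

Suppose the current assignment receives a counterexample $w$. Transform $w$ into $\pi(w)$ one position at a time, and ask a membership query for each sequence obtained, including $w$.

If all the answers agree, the hypothesis is also wrong on $\pi(w)$, since it treats $w$ and $\pi(w)$ alike. It must then differ from $G$ on some representative, and we pass to the next assignment.

Otherwise we have found sequences $\alpha v\beta$ and $\alpha\,\pi(v)\,\beta$ with different answers. Query $\alpha v'\beta$ for every typed word $v'$, split the blocks according to the answers, and restart the enumeration. The number of blocks increases.

Words with the same category in $G$ are never separated. So there are at most $c$ blocks, and at most $c$ partitions are visited. Each partition has at most $c^c$ assignments, and the one agreeing with $G$ on the representatives is never discarded. Termination and the bounds follow. □

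## 5 Conclusion

Types remove the information-theoretic difficulty of learning a CCG, since only finitely many grammars fit a typed vocabulary. We have shown that, for distribution-free prediction, they leave the whole computational difficulty of context-free grammars in place. Two types suffice, and the only information missing is one bit of word order per word.

These are worst-case results, and the sentences used in the proofs are long and deeply nested. They do not exclude efficient learning under favourable distributions, or for subclasses in which types determine directions. They show that, if factoring is hard, a guarantee of efficiency must rest on some such assumption, or on further information such as structures or answers to queries. We do not know whether queries suffice for the whole of $\mathcal{G}_{Type}$ when the set of types is not fixed.

## Bibliography

Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation*, **75**:87–106.

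Angluin, D. and M. Kharitonov (1995). When won't membership queries help? *Journal of Computer and System Sciences*, **50**:336–355.

Buszkowski, W. (2001). Lambek grammars based on pregroups. In *Logical Aspects of Computational Linguistics*, LNAI 2099, pp. 95–109. Springer.

Buszkowski, W. and G. Penn (1990). Categorial grammars determined from linguistic data by unification. *Studia Logica*, **49**:431–454.

Costa Florêncio, C. (2002). Consistent identification in the limit of rigid grammars from strings is NP-hard. In *Grammatical Inference: Algorithms and Applications*, LNAI 2484, pp. 49–62. Springer.

Costa Florêncio, C. and H. Fernau (2012). On families of categorial grammars of bounded value, their learnability and related complexity questions. *Theoretical Computer Science*, **452**:21–38.

Delpeuch, A. (2014). Complexity of grammar induction for quantum types. arXiv:1404.3925.

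Dudau-Sofronie, D., I. Tellier, and M. Tommasi (2001). Learning categorial grammars from semantic types. In *13th Amsterdam Colloquium*, pp. 79–84.

Dudau-Sofronie, D., I. Tellier, and M. Tommasi (2003). A learnable class of CCGs from typed examples. In *Proceedings of Formal Grammar 2003*, pp. 77–88.

Gold, E. M. (1967). Language identification in the limit. *Information and Control*, **10**:447–474.

Gold, E. M. (1978). Complexity of automaton identification from given data. *Information and Control*, **37**:302–320.

Greibach, S. (1973). The hardest context-free language. *SIAM Journal on Computing*, **2**:304–310.

Howar, F., B. Steffen, and M. Merten (2011). Automata learning with automated alphabet abstraction refinement. In *Verification, Model Checking, and Abstract Interpretation*, LNCS 6538, pp. 263–277. Springer.

Kanazawa, M. (1998). *Learnable Classes of Categorial Grammars*. CSLI Publications.

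Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, **45**:983–1006.

Kearns, M. and L. Valiant (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, **41**:67–95.

Lambek, J. (1999). Type grammar revisited. In *Logical Aspects of Computational Linguistics*, LNAI 1582, pp. 1–27. Springer.

Pitt, L. and M. Warmuth (1990). Prediction-preserving reducibility. *Journal of Computer and System Sciences*, **41**:430–467.

Vishnikin, M. and A. Okhotin (2025). Categorial grammars with unique category assignment. arXiv:2505.14559.
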